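# A Short Proof of the Coset Code Inner Bounds for 3-User Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of three private messages over a classical-quantum broadcast channel with a finite input set, finite-dimensional outputs and an average cost constraint. Gouiaa and Padakandla stated four inner bounds for this problem based on coset codes. We give one short, self-contained proof of all four, after correcting misprints that we list. We describe the codes by syndromes, so that the encoder needs only a collision count. Each receiver uses the ordinary square-root measurement. Its error is at most the trace norm of the off-diagonal part of a Gram matrix, and the triangle inequality separates the error patterns. No tilting or auxiliary Hilbert space is needed, however many codewords are decoded simultaneously.

## I. Introduction

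On a 3-user classical-quantum broadcast channel (3-CQBC), a transmitter (Tx) chooses a classical input and each of three receivers (Rxs) measures its own quantum output. Our subject is the achievability of the rate regions of Gouiaa and Padakandla [1]. In the basic theorem [1, Thm. 1], Rx 1 decodes its codeword together with the sum of the two interfering codewords. The extensions [1, Thms. 2–4] add message splitting, sum decoding at every Rx, and unstructured layers. We prove a single coding theorem (Thm. 1) from which all four follow by a change of variables. The misprints that we correct in their statements are listed in Sec. V.

Superposition coding for quantum broadcast channels is due to Yard, Hayden and Devetak [2]. Marton's binning [3] was carried over by Savov and Wilde [4] and by Radhakrishnan, Sen and Warsi [5]. For three classical receivers, Padakandla and Pradhan [6] showed that coset codes improve on the known unstructured schemes, and [1] extends their approach to quantum outputs.

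The proofs in [1] face two obstacles. First, the Tx searches its bins for jointly typical codewords, which biases the codewords that are sent. The proof of [1, Thm. 1] imports a covering lemma from [6] and carries a list-size event through every error term.

Second, a Rx must decode several codewords at once, and the tests for different error patterns do not commute. For two codewords, [1] uses the nested projectors of Fawzi et al. [7], with a separate calculation for each pattern. For more, it uses Sen's tilting, smoothing and augmentation [8]. The proof of [1, Thm. 3] is sketched and that of [1, Thm. 4] is deferred. Later work of the same authors [9] combines tilting with a likelihood encoder.

The simplest general simultaneous decoder known to us is Wilde's [10], which removes Sen's smoothing estimates. It attaches auxiliary labels to the states and bounds a sum of tilted subspaces in the enlarged space. It then applies Cheng's trace inequality [11] and quantum Stein tests, and removes the labels.

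Our proof needs none of these devices. We split the Gram matrix of the signal states according to the error pattern and truncate each piece with its own two spectral projectors. Projectors for different patterns never occur in the same expression, so their failure to commute is irrelevant. One calculation (Appendix B) covers every pattern at every Rx. It uses the law of large numbers, Cauchy–Schwarz, and two matrix facts proved in Sec. II. The first obstacle disappears because we analyze the decoders on an exactly IID source.

Several ingredients are borrowed.

- Building a channel code by hashing a source and fixing part of the hash is the method of Renes and Renner [12], Muramatsu and Miyake [13], and Yassaee, Aref and Gohari [14].
- Adding syndromes to decode a sum is due to Körner and Marton [15]. The additional covering constraint for nested linear codes comes from [6].
- The Gram matrix description of the square-root measurement is standard [16], [17].
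- Colomer and Winter [18] and Cheng, Gao and Berta [19] split a trace norm into terms that are smoothed separately, for decoupling and convex splitting. We transfer that idea to decoding.

The rate conditions of our decoding result (Prop. 2) are also known. See [10, Secs. 1.2 and 8], which credits an earlier tilting proof to Salek and Winter. Our contribution is the direct proof of Prop. 2 and the resulting short derivation of the bounds of [1].

## II. Preliminaries and Problem Statement

Alphabets are finite, Hilbert spaces are finite-dimensional, logarithms are binary, and $[n]=\{1,\dots,n\}$. A set used as a subscript denotes a tuple of random variables, as in $Z_A=(Z_a:a\in A)$, or a sum of rates, as in $f_A=\sum_{a\in A}f_a$. Functions of a single letter act on sequences letter by letter. Finite field addition is written $\oplus$. Recall that a classical variable has nonnegative conditional entropy, even given a quantum system.

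A 3-CQBC consists of states $(\rho_x:x\in\mathcal X)$ on $Y_1Y_2Y_3$ and a cost $\kappa:\mathcal X\to[0,\infty)$. Put $\bar\kappa(x^n)=\frac1n\sum_i\kappa(x_i)$.

**Definition 1.** A code of length $n$ consists of a map $\mathcal M_1\times\mathcal M_2\times\mathcal M_3\to\mathcal X^n$ and, for each $j$, a POVM on $Y_j^n$ with outcomes in $\mathcal M_j$. A quadruple $(R_1,R_2,R_3,\tau)$ is *achievable* if there is a sequence of codes with $\frac1n\log|\mathcal M_j|\to R_j$ for which, under uniform messages, the error probability tends to $0$ and the average of $\bar\kappa$ has a limit at most $\tau$.

By time sharing and a diagonal argument, the achievable set is convex and closed.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Cauchy–Schwarz gives $\|ab\|_1\le\|a\|_2\|b\|_2$ and $\|a\|_1^2\le\operatorname{rank}(a)\|a\|_2^2$. We need three further standard facts.

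**Fact 1.** *For a state $\omega$ and $\eta>0$, the eigenvalues of $\omega^{\otimes n}$ outside $[2^{-n(H(\omega)+\eta)},2^{-n(H(\omega)-\eta)}]$ have a sum that tends to $0$.*

This is the weak law of large numbers for the logarithm of an eigenvalue.

**Fact 2.** *Consider block matrices indexed by pairs $(z,z')$. For a function $\phi$, let the pinching $\Delta_\phi$ erase the blocks with $\phi(z)\ne\phi(z')$. Then $\|\Delta_\phi(K)\|_1\le\|K\|_1$.*

Indeed, give each value of $\phi$ an independent uniform sign. Then $\Delta_\phi$ is the average of the conjugations by the resulting diagonal unitaries.

**Fact 3** (Powers–Størmer [20]). *If $a,b\ge0$, then $\|a-b\|_2^2\le\|a^2-b^2\|_1$.*

Indeed, $2(a^2-b^2)=(a-b)(a+b)+(a+b)(a-b)$. A unit eigenvector $v$ of $a-b$ with eigenvalue $\mu$ therefore satisfies $|\langle v|a^2-b^2|v\rangle|=|\mu|\langle v|a+b|v\rangle\ge\mu^2$. Now sum over an eigenbasis.

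## III. Syndromes in Broadcast Communication

We first illustrate the scheme on [1, Ex. 1]. The proofs do not depend on this section.

**Example 1.** The input is three bits, and the cost is $X_1$. The outputs are $Y_1=X_1\oplus X_2\oplus X_3\oplus N_1$ and $Y_j=X_j\oplus N_j$ for $j=2,3$. The noises are independent, with $N_1\sim\mathrm{Ber}(\epsilon)$ and $N_2,N_3\sim\mathrm{Ber}(\epsilon')$. Assume $0<\tau<\frac12$ and $\tau*\epsilon<\epsilon'<\frac12$, where $*$ is binary convolution. Let $h$ denote binary entropy.

Imagine that the inputs are independent IID sources, with $X_1\sim\mathrm{Ber}(\tau)$ and $X_2,X_3$ uniform. Publish the syndromes of $X_2^n$ and $X_3^n$ under one parity-check matrix of rate just above $h(\epsilon')$. Rxs 2 and 3 can then recover their sequences. By adding the syndromes, Rx 1 can recover $X_2^n\oplus X_3^n$, since $H(X_2\oplus X_3|Y_1)=h(\tau*\epsilon)<h(\epsilon')$. A published hash of rate just above $H(X_1|X_1\oplus N_1)$ then gives it $X_1^n$.

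The unpublished entropy rates are about $h(\tau*\epsilon)-h(\epsilon)$, $1-h(\epsilon')$ and $1-h(\epsilon')$. Extract them with further hashes and call the results messages. If all the hashes are jointly almost uniform, the Tx can run this procedure backwards. It fixes the published values in advance and samples source sequences consistent with the messages.

### A. Key Elements of the General Scheme

Two properties make the example work. The syndromes and messages are jointly almost uniform (Prop. 1), and each Rx can recover its sequences from the syndromes and its output (Prop. 2). Both depend only on the probability that two sequences receive the same hash. A general scheme therefore needs to specify only which variables share a parity-check matrix and what each Rx decodes.

## IV. Simultaneous Decoding from Syndromes

**Definition 2.** A *layout* consists of

1. a finite index set $\mathcal L=\mathcal L_1\sqcup\mathcal L_2\sqcup\mathcal L_3$;
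2. a family $\mathcal P$ of disjoint pairs $b=(l,l')$ of distinct indices;
3. decoding sets $\mathcal D_j$, with $\mathcal L_j\subseteq\mathcal D_j\subseteq\mathcal L\cup\mathcal P$, each containing at most one of $l,l',b$ for every $b=(l,l')\in\mathcal P$.

A *test channel* is a PMF $p$ of $(W,Z_{\mathcal L},X)$ in which the two variables of each pair take values in a common finite field. For $b=(l,l')$ and a field element $\theta_b$, put $Z_b=Z_l\oplus Z_{l'}$ and $Z_b^\theta=Z_l\oplus\theta_bZ_{l'}$. Entropies refer to the state $\sum p(w,z,x)\,|w,z,x\rangle\langle w,z,x|\otimes\rho_x$.

The variables in $\mathcal L_j$ carry parts of message $j$. The variable $W$ is a common layer decoded by all Rxs. Below, $f_l$ is a syndrome rate and $t_l$ is a message rate.

**Theorem 1.** *Fix a layout, a test channel with $\mathbb E\kappa(X)\le\tau$, and nonnegative numbers $f_l,t_l$ $(l\in\mathcal L)$ and $\alpha_1,\alpha_2,\alpha_3$. Put $t_0=\alpha_1+\alpha_2+\alpha_3$, and $f_b=\min\{f_l,f_{l'}\}$ for $b=(l,l')\in\mathcal P$. Suppose that*

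$$f_A+t_A+f_B<H(Z_A,Z_B^\theta|W) \tag{1}$$

*for all $A\subseteq\mathcal L$ and $B\subseteq\mathcal P$, not both empty, with no pair of $B$ meeting $A$, and all nonzero $\theta_b$ $(b\in B)$. Suppose also that*

$$f_E>H(Z_E|Z_{\mathcal D_j\setminus E},W,Y_j), \tag{2}$$

$$f_{\mathcal D_j}>H(Z_{\mathcal D_j}|W,Y_j)+t_0-I(W;Y_j) \tag{3}$$

*for all $j\in[3]$ and all nonempty $E\subseteq\mathcal D_j$. Then $(R_1,R_2,R_3,\tau)$ with $R_j=\alpha_j+t_{\mathcal L_j}$ is achievable.*

**Remark 1.** If $W$ is constant and $t_0=0$, then (3) is the case $E=\mathcal D_j$ of (2). This is the situation in [1, Thms. 1–3].

*Proof.* Appending an independent uniform variable to $W$ does not affect (1)–(3), so we may assume $H(W)>t_0$. Choose $f_0>0$ slightly below $H(W)-t_0$. Then, for some $\delta>0$,

$$f_0+t_0+f_A+t_A+f_B\le H(W,Z_A,Z_B^\theta)-2\delta, \tag{4}$$

where $A=B=\emptyset$ is now allowed, and

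$$f_E\ge H(Z_E|Z_{\mathcal D_j\setminus E},W,Y_j)+\delta,\qquad f_0+f_{\mathcal D_j}\ge H(W,Z_{\mathcal D_j}|Y_j)+\delta. \tag{5}$$

In the rest of the proof, $w,z_l,x$ denote sequences of length $n$.

### A. Code Structure

A *random binning of rate $r$* gives each sequence an independent uniform label in $[\lceil2^{nr}\rceil]$. All the following choices are independent.

For $w$, choose random binnings $s_0$ of rate $f_0$ and $m_{0j}$ of rate $\alpha_j$, $j\in[3]$. Then, separately for every $w$, choose:

- for each $l\in\mathcal L$, a random binning $m_l^w$ of $z_l$ of rate $t_l$;
- for each unpaired $l$, a random binning $s_l^w$ of $z_l$ of rate $f_l$;
- for each pair $(l,l')$ over $\mathbb F_q$, a uniform matrix $\mathsf H$ with $n$ columns and $\max\{k_l,k_{l'}\}$ rows, where $k_i=\lceil nf_i/\log q\rceil$, and uniform shifts $d_i\in\mathbb F_q^{k_i}$ for $i=l,l'$.

In the last case, set $s_i^w(z_i)=[\mathsf Hz_i]_{k_i}\oplus d_i$, where $[\cdot]_k$ keeps the first $k$ entries.

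The *syndrome* $s$ consists of $s_0(w)$ and all the $s_l^w(z_l)$. *Message $j$* consists of $m_{0j}(w)$ and the $m_l^w(z_l)$ with $l\in\mathcal L_j$, so its rate tends to $R_j$. Write $m$ for the message triple and $g(w,z_{\mathcal L})=(s,m)$. Let $\mathcal G$ be the product of all the label sets. For a fixed $g$, let $p_g$ be the law on $\mathcal G$ of $g(W^n,Z_{\mathcal L}^n)$ under $p^n$.

### B. Encoding

A syndrome $s$ is drawn uniformly and becomes part of the code. For each $m$, draw $(w,z_{\mathcal L},x)$ from $p^n$ conditioned on $g(w,z_{\mathcal L})=(s,m)$, and let $x$ be the codeword for $m$. If the condition has probability zero, use an arbitrary fixed codeword.

### C. Decoding POVMs

For a pair $b=(l,l')$ and $k=\min\{k_l,k_{l'}\}$, define $s_b^w(v)=[\mathsf Hv]_k\oplus[d_l]_k\oplus[d_{l'}]_k$. By linearity,

$$s_b^w(z_l\oplus z_{l'})=[s_l^w(z_l)]_k\oplus[s_{l'}^w(z_{l'})]_k .$$

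Hence Rx $j$ can compute from $s$ alone the value of

$$\psi_j(w,z_{\mathcal D_j})=\big(s_0(w),\,(s_e^w(z_e):e\in\mathcal D_j)\big).$$

It estimates $(w,z_{\mathcal D_j})$ with the following decoder, applied to $Z=(W,Z_{\mathcal D_j})$, $Y=Y_j$ and $\psi=\psi_j$. Since $\mathcal L_j\subseteq\mathcal D_j$, it can then evaluate its message labels.

**Definition 3.** Let $\sigma^{ZY}$ be a state with $Z$ classical, and write $(\sigma^{ZY})^{\otimes n}=\sum_{z\in\mathcal Z^n}|z\rangle\langle z|\otimes\sigma_z$. Thus $\operatorname{tr}\sigma_z$ is the probability of $z$. Given a map $\psi$ on $\mathcal Z^n$ and its value $v$, the *square-root decoder* measures

$$\Lambda_z=\Sigma_v^{-1/2}\sigma_z\Sigma_v^{-1/2}\quad(\psi(z)=v),\qquad\text{where }\ \Sigma_v=\sum_{z:\psi(z)=v}\sigma_z .$$

Inverses are taken on the support, and the kernel of $\Sigma_v$ is assigned to an arbitrary outcome.

### D. Probability of Error Analysis

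To handle error and cost together, consider the loss

$$\ell=\mathbb 1\{\text{some message is decoded wrongly}\}+|\bar\kappa(x)-\mathbb E\kappa(X)|\ \le\ 1+\max\kappa .$$

In the actual experiment, $(s,m)$ is uniform on $\mathcal G$. Define an *ideal* experiment by drawing $(s,m)$ from $p_g$ instead and changing nothing else. In the ideal experiment, $(w,z_{\mathcal L},x)$ has law $p^n$ and is independent of the random maps, and $(s,m)=g(w,z_{\mathcal L})$. Each Rx therefore faces exactly the IID state of Definition 3.

Let $\xi_0=\mathbb E\|p_g-\mathrm{unif}\|_1$. Let $\xi_j$ be the probability, in the ideal experiment, that Rx $j$ estimates $(w,z_{\mathcal D_j})$ wrongly. The three POVMs act on different systems, so their outcomes have a joint law and the ordinary union bound applies. In the actual experiment we thus have

$$\mathbb E\ell\le(1+\max\kappa)\,\xi_0+\xi_1+\xi_2+\xi_3+\mathbb E_{p^n}|\bar\kappa(X^n)-\mathbb E\kappa(X)|. \tag{6}$$

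The last term vanishes by the law of large numbers.

*Analysis of $\xi_0$.* We use a form of the leftover hash lemma [21], proved in Appendix A.

**Proposition 1.** *Let $Z$ be a finite random variable, $\Phi$ a finite family of functions of $Z$, and $\delta>0$. For each large $n$, let $g:\mathcal Z^n\to\mathcal G$ be a random map into a finite set such that, for all $z,z'$,*

$$|\mathcal G|\Pr\{g(z)=g(z')\}\le1+\sum_{\phi\in\Phi}\mathbb 1\{\phi(z)=\phi(z')\}\,2^{n(H(\phi(Z))-\delta)}. \tag{7}$$

*Then the law $p_g$ of $g(Z^n)$, with $Z^n$ IID, satisfies $\mathbb E\|p_g-\mathrm{unif}\|_1\to0$.*

Take $Z=(W,Z_{\mathcal L})$, and let $\Phi$ consist of the functions $(W,Z_A,Z_B^\theta)$ in (4). Fix two arguments $(w,z_{\mathcal L})$ and $(w',z'_{\mathcal L})$. If $w\ne w'$, their images are independent and uniform, so the left side of (7) equals $1$.

If $w=w'$, the left side of (7) factors over the independently chosen maps. With constants independent of $n$, the factors are as follows.

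- The labels of $w$ contribute $O(2^{n(f_0+t_0)})$.
- An unpaired $l$ contributes $1$ if $z_l\ne z_l'$, and $O(2^{n(f_l+t_l)})$ otherwise.
- For a pair $b=(l,l')$, put $u=z_l-z_l'$ and $u'=z_{l'}-z'_{l'}$. If the nonzero members of the list $u,u'$ are linearly independent, their images under $\mathsf H$ are independent and uniform. The pair then contributes as two unpaired indices would.
- Otherwise $u,u'\ne0$ and $u\oplus\theta_bu'=0$ for some $\theta_b\ne0$, so the two arguments agree on $Z_b^\theta$. Both syndromes collide exactly when $\mathsf Hu=0$. The pair contributes $q^{k_l+k_{l'}}q^{-\max\{k_l,k_{l'}\}}=O(2^{nf_b})$.

Let $A=\{l:z_l=z_l'\}$, and let $B$ be the set of pairs of the last kind. No pair of $B$ meets $A$, and the two arguments agree on $\phi=(W,Z_A,Z_B^\theta)$. By (4), the product of the factors is $O(2^{n(H(\phi(Z))-2\delta)})$. So (7) holds for large $n$, and $\xi_0\to0$.

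*Analysis of $\xi_1,\xi_2,\xi_3$.* Two tuples of sequences $z,z'$ have *error pattern* $E$ if $E=\{e:z_e\ne z_e'\}$. The next proposition is proved in Appendix B.

**Proposition 2.** *Let $\sigma^{ZY}$ be a state in which $Z=(Z_e:e\in\mathcal I)$ is a finite tuple of classical variables, and let $\delta>0$. For each $n$, let $\psi$ be a random map on $\mathcal Z^n$, independent of the source, such that*

$$\Pr\{\psi(z)=\psi(z')\}\le2^{-n(H(Z_E|Z_{\mathcal I\setminus E},Y)+\delta)} \tag{8}$$

*whenever $z,z'$ have error pattern $E\ne\emptyset$. Then the expected error probability of the square-root decoder on $(\sigma^{ZY})^{\otimes n}$ tends to $0$.*

By item 3 of Definition 2, the maps $s_e^w$, $e\in\mathcal D_j$, are independent. Each collides on two distinct arguments with probability at most $2^{-nf_e}$. Two arguments of $\psi_j$ with the same $w$ and error pattern $E$ therefore collide with probability at most $2^{-nf_E}$.

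Two arguments with different $w$ have independent uniform images, and collide with probability at most $2^{-n(f_0+f_{\mathcal D_j})}$. The conditional entropy in (8) never exceeds $H(W,Z_{\mathcal D_j}|Y_j)$. Thus (5) gives (8) in both cases, and $\xi_j\to0$.

The right side of (6) therefore vanishes. For each $n$, fix the maps, the syndrome and the codewords so that the expected loss is at most its ensemble average. The resulting deterministic codes have vanishing error, and their average cost tends to $\mathbb E\kappa(X)\le\tau$. ∎

## V. The Coset Code Inner Bounds

We now deduce [1, Thms. 1–4]. We read those statements with the following corrections.

1. The source coding bound in which all index sets are empty says $0>0$ and is omitted. All rate parameters are nonnegative.
2. In the third channel coding bound of Thm. 1, a plus sign is missing before $\log q$. It is present in Thm. 2 and in Appendix A of [1].
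3. In Thm. 2, the PMF includes $U_2,U_3$, and $D$ ranges over subsets of $[3]$. The printed range $D\subseteq\{1\}$ would let $U_2$ and $U_3$ be correlated at no cost in rate.
4. In Thms. 3 and 4, the variables added for Rx $j$ are $U_{ij}$ and $U_{kj}$, as in the channel coding bounds there. The definitions of $\Theta$, $A(B)$ and the state print the indices $ji,jk$, which belong to different fields. Also, $S_{ij}$ and $T_{ij}$ are measured in bits throughout, as in the proof sketch of Thm. 3.

### A. Decoding Interference at a Single Rx

**Corollary 1** ([1, Thm. 1]). *Let $p_{XU_1V_2V_3}$ satisfy $\mathbb E\kappa(X)\le\tau$, with $V_2,V_3\in\mathbb F_q$. Let $B_1,S_2,S_3\ge0$, and put $T_j=R_j/\log q$, $S=\max\{S_2,S_3\}$ and $V_\oplus=V_2\oplus V_3$. Then $(R_1,R_2,R_3,\tau)$ is achievable if*

$$(S_A-T_A)\log q+B_D>|A|\log q+\sum_{d\in D}H(U_d)-H(V_A,U_D), \tag{9}$$

$$S\log q+B_D>\log q+\sum_{d\in D}H(U_d)-\min_{\theta\ne0}H(V_2\oplus\theta V_3,U_D), \tag{10}$$

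$$\begin{aligned}R_1+B_1&<H(U_1)-H(U_1|V_\oplus,Y_1),\\ S\log q&<\log q-H(V_\oplus|U_1,Y_1),\\ R_1+B_1+S\log q&<H(U_1)+\log q-H(U_1,V_\oplus|Y_1),\end{aligned} \tag{11}$$

$$S_j\log q<\log q-H(V_j|Y_j),\qquad j=2,3, \tag{12}$$

*for all $A\subseteq\{2,3\}$ and $D\subseteq\{1\}$, not both empty in (9).*

These are the bounds of [1] with the mutual informations expanded into entropies.

*Proof.* In Thm. 1, take $W$ constant and $t_0=0$. Use the variables $U_1,V_2,V_3$ and the single pair $(V_2,V_3)$. Rx 1 decodes $U_1$ and $V_\oplus$, and Rx $j$ decodes $V_j$ for $j=2,3$. Set

$$(f,t)_{U_1}=(H(U_1)-R_1-B_1,\ R_1),\qquad(f,t)_{V_j}=((1-S_j)\log q,\ T_j\log q).$$

The pair has syndrome rate $(1-S)\log q$. Now (9) and (10) are (1) without and with the pair. Bounds (11) and (12) are (2), and they also show that the syndrome rates are positive. ∎

**Corollary 2** ([1, Thm. 2]). *Add variables $U_2,U_3$ and rates $L_j,B_j,T_j\ge0$ with $R_j=L_j+T_j\log q$ for $j=2,3$. The conclusion of Corollary 1 holds if (9) and (10) hold for all $D\subseteq[3]$, (11) holds, and (12) is replaced by*

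$$\begin{aligned}S_j\log q&<\log q-H(V_j|U_j,Y_j),\\ L_j+B_j&<H(U_j)-H(U_j|V_j,Y_j),\\ S_j\log q+L_j+B_j&<\log q+H(U_j)-H(U_j,V_j|Y_j).\end{aligned}$$

*Proof.* In the preceding proof, add $U_j$ to $\mathcal L_j$ and $\mathcal D_j$, with $(f,t)_{U_j}=(H(U_j)-L_j-B_j,\ L_j)$. The three new bounds are (2) for Rx $j$. ∎

### B. Step I: Decoding a Sum at Every Rx

Let $\{i,j,k\}=[3]$. The variables $U_{ij},U_{kj}\in\mathbb F_{\upsilon_j}$ form a pair with sum $U_j^\oplus$. To state the bounds compactly, we collect the parameters of [1] in a table.

| Variable | Message rate $t$ | Code rate $c$ | Reference entropy $\lambda$ |
|---|---|---|---|
| $U_{ij}$ | $T_{ij}$ | $S_{ij}+T_{ij}$ | $\log\upsilon_j$ |
| $U_j^\oplus$ | none | $\max\{S_{ij}+T_{ij},\,S_{kj}+T_{kj}\}$ | $\log\upsilon_j$ |
| $V_j$ | $L_j$ | $K_j+L_j$ | $H(V_j\mid W)$ |
| $Q_{ij}$ (Step II only) | $\nu_{ij}$ | $\beta_{ij}+\nu_{ij}$ | $H(Q_{ij}\mid W)$ |

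With $A,B,\theta,j,E$ ranging as in Thm. 1, consider

$$c_A-t_A+c_B>\lambda_A+\lambda_B-H(Z_A,Z_B^\theta|W), \tag{13}$$

$$c_E\le\lambda_E-H(Z_E|Z_{\mathcal D_j\setminus E},W,Y_j). \tag{14}$$

**Corollary 3** ([1, Thm. 3]). *Let $W$ be constant, $\mathcal L_j=\{U_{ji},U_{jk},V_j\}$ and $\mathcal D_j=\mathcal L_j\cup\{U_j^\oplus\}$. Every quadruple with $R_j=T_{ji}+T_{jk}+L_j$ and $\mathbb E\kappa(X)\le\tau$ for which (13) and (14) hold is achievable. So is every point in the convex closure of these quadruples.*

Here (13) is the bound $S_A+M_B+K_C>\Theta(A,B,C)$ of [1], with its sets $A,C$ merged into our $A$. The constraints that [1] also imposes for $\theta_j=0$ are not needed. The six families of channel coding bounds in [1] are (14), sorted by whether $E$ contains $V_j$ and $U_j^\oplus$, with each maximum written as two inequalities.

*Proof.* Put $f_l=\lambda_l-c_l+\varepsilon$ for $l\in\mathcal L$. The same formula then holds for the pairs. For any $\varepsilon>0$, (14) gives the strict inequalities (2), and in particular $f_l>0$. For small $\varepsilon$, the finitely many strict inequalities (13) give (1). Apply Thm. 1 with $t_0=0$. ∎

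### C. Step II: Adding Unstructured Layers

**Corollary 4** (containing [1, Thm. 4]). *Let $W$ be arbitrary, $\mathcal L_j=\{U_{ji},U_{jk},Q_{ji},Q_{jk},V_j\}$ and $\mathcal D_j=\mathcal L_j\cup\{U_j^\oplus\}$. Let $R_j=\alpha_j+t_{\mathcal L_j}$ with $\alpha_j\ge0$, and let $\mathbb E\kappa(X)\le\tau$. Assume (13), (14), and one of the following:*

$$\alpha_1+\alpha_2+\alpha_3+c_{\mathcal D_j}\le H(W)+\lambda_{\mathcal D_j}-H(W,Z_{\mathcal D_j}|Y_j)\quad\text{for all }j, \tag{15}$$

$$\alpha_j+c_{\mathcal L_j}<\lambda_{\mathcal L_j}-H(Z_{\mathcal L_j}|W,Y_j)\quad\text{for all }j. \tag{16}$$

*Then $(R_1,R_2,R_3,\tau)$ is achievable, as is every point in the convex closure of these quadruples.*

*Proof.* Under (15), use the substitution in the proof of Corollary 3, which turns (15) into (3).

Under (16), apply Thm. 1 to the three unpaired variables $\tilde Z_j=Z_{\mathcal L_j}$, with Rx $j$ decoding $\tilde Z_j$ and no message on $W$. Take $\tilde t_j=R_j$ and $\tilde f_j=\lambda_{\mathcal L_j}-c_{\mathcal L_j}-\alpha_j$. Then (16) gives $\tilde f_j>0$, (2) and (3). Condition (1) is (13) with $B=\emptyset$ and $A$ a union of the sets $\mathcal L_j$. ∎

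**Remark 2.** The hypotheses of [1, Thm. 4] imply (13), (14) and (16), as follows.

Its source coding bound omits the $Q$'s from the subtracted joint entropy. Its first six channel coding bounds have $H(Q_C|Q_{C^c},W)$ where (14) has $\sum_{a\in C}H(Q_a|W)$. Both differences only strengthen the hypotheses. It also requires a number $\alpha>\alpha_1,\alpha_2,\alpha_3$ with

$$\alpha+c_{\mathcal L_j}+S_{ij}+K_{ij}\le\log(\upsilon_i\upsilon_k)+H(Q_{ji},Q_{jk}|W)+H(V_j|W)-H(W,Z_{\mathcal D_j}|Y_j).$$

The rate $K_{ij}$ is undefined there and presumably means $T_{ij}$. For any nonnegative value, the inequality implies (16), because its right side is at most $\lambda_{\mathcal L_j}-H(Z_{\mathcal L_j}|W,Y_j)$.

The printed inequality appears to have lost the terms $H(W)+\log\upsilon_j$. Condition (15) restores them and charges the total common rate to $W$. Corollary 4 thus covers both the printed condition and the one we believe was intended. Thm. 1 also allows Rx $j$ to decode $Q_{ij}$ and $Q_{kj}$, by adding them to $\mathcal D_j$.

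## Appendix A. Analysis of the Encoder

**Proof of Prop. 1.** Let $\mu$ be the restriction of the law of $Z^n$ to those $z$ for which

$$\Pr\{\phi(Z^n)=\phi(z)\}\le2^{-n(H(\phi(Z))-\delta/2)}\quad\text{for all }\phi\in\Phi .$$

Its mass $1-\varepsilon_n$ tends to $1$ by the law of large numbers. Let $\mu_g$ be its image under $g$. Cauchy–Schwarz and (7) give

$$\mathbb E\|\mu_g-(1-\varepsilon_n)\,\mathrm{unif}\|_1^2\le\sum_{z,z'}\mu(z)\mu(z')\big(|\mathcal G|\Pr\{g(z)=g(z')\}-1\big)\le|\Phi|\,2^{-n\delta/2}.$$

Hence $\mathbb E\|p_g-\mathrm{unif}\|_1\le2\varepsilon_n+|\Phi|^{1/2}2^{-n\delta/4}\to0$. ∎

## Appendix B. Error Events at the Receivers

**Proof of Prop. 2.** Let $a$ be the block row with entries $a_z=\sqrt{\sigma_z}$, so that $\|a\|_2=1$. Its Gram matrix $\Gamma=a^\dagger a$ has blocks $\sqrt{\sigma_z}\sqrt{\sigma_{z'}}$.

Let $M_E$ be the map that keeps the block $(z,z')$ if $\psi(z)=\psi(z')$ and the error pattern is $E$, and erases it otherwise. Writing $\Delta_e$ for the pinching by $z\mapsto z_e$, we have

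$$M_E=\Delta_\psi\prod_{e\notin E}\Delta_e\prod_{e\in E}(\mathrm{id}-\Delta_e),\qquad\text{so}\qquad\|M_E(K)\|_1\le2^{|E|}\|K\|_1 \tag{17}$$

for every $K$, by Fact 2.

*A union bound over error patterns.* Fix $\psi$. Let $N$ have blocks $\sqrt{\sigma_z}\,\Sigma_v^{-1/2}\sqrt{\sigma_{z'}}$ when $\psi(z)=\psi(z')=v$, and zero blocks elsewhere. Then $N\ge0$ and $N^2=\Delta_\psi(\Gamma)$.

For $\psi(z)=\psi(z')$, the number $\|N_{zz'}\|_2^2=\operatorname{tr}(\sigma_z\Lambda_{z'})$ is the probability that the source is $z$ and the estimate is $z'$. Let $N_0$ be block diagonal with blocks $\sqrt{\sigma_z}$, so that $N_0^2$ is the block diagonal of $\Gamma$. Fact 3 and the triangle inequality give

$$P_{\rm err}=\sum_{z\ne z'}\|N_{zz'}\|_2^2\le\|N-N_0\|_2^2\le\|N^2-N_0^2\|_1\le\sum_{E\ne\emptyset}\|M_E(\Gamma)\|_1. \tag{18}$$

*Analysis of one pattern.* Fix $E\ne\emptyset$, and put $U=Z_{\mathcal I\setminus E}$ and $\eta=\delta/4$. Write $u(z)=z_{\mathcal I\setminus E}$. The operators $\bar\sigma_u=\sum_{z:u(z)=u}\sigma_z$ are the diagonal blocks of $(\sigma^{UY})^{\otimes n}$. Define the spectral projectors

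$$P_z=\{\sigma_z\ge2^{-n(H(Z,Y)+\eta)}\},\qquad\Pi_u=\{\bar\sigma_u\le2^{-n(H(U,Y)-\eta)}\}.$$

By Fact 1,

$$\varepsilon_n:=\sum_z\operatorname{tr}\sigma_z(\mathbb I-P_z)+\sum_u\operatorname{tr}\bar\sigma_u(\mathbb I-\Pi_u)\to0 .$$

Put $\tilde a_z=\Pi_{u(z)}a_zP_z$ and $\tilde\Gamma=\tilde a^\dagger\tilde a$. The two terms of

$$a_z-\tilde a_z=(\mathbb I-\Pi_{u(z)})a_z+\Pi_{u(z)}a_z(\mathbb I-P_z)$$

have orthogonal ranges, so $\|a-\tilde a\|_2^2\le\varepsilon_n$. Since $\|\tilde a\|_2\le1$,

$$\|\Gamma-\tilde\Gamma\|_1\le(\|a\|_2+\|\tilde a\|_2)\,\|a-\tilde a\|_2\le2\sqrt{\varepsilon_n}. \tag{19}$$

It remains to bound $M_E(\tilde\Gamma)$. For every $\psi$ it is supported on $\bigoplus_zP_z$, so

$$\operatorname{rank}M_E(\tilde\Gamma)\le\sum_z\operatorname{tr}P_z\le2^{n(H(Z,Y)+\eta)}. \tag{20}$$

Let $\omega_u=\sum_{z:u(z)=u}\tilde a_z\tilde a_z^\dagger$. Then $0\le\omega_u\le\Pi_u\bar\sigma_u\Pi_u\le2^{-n(H(U,Y)-\eta)}\mathbb I$ and $\sum_u\operatorname{tr}\omega_u\le1$. Denote the right side of (8) by $\gamma$. Every pair with error pattern $E$ has $u(z)=u(z')$, so

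$$\mathbb E\|M_E(\tilde\Gamma)\|_2^2\le\gamma\sum_{z,z':\,u(z)=u(z')}\|\tilde a_z^\dagger\tilde a_{z'}\|_2^2=\gamma\sum_u\operatorname{tr}\omega_u^2\le\gamma\,2^{-n(H(U,Y)-\eta)}. \tag{21}$$

Since $\gamma=2^{-n(H(Z,Y)-H(U,Y)+\delta)}$, the right sides of (20) and (21) have product $2^{-n\delta/2}$. Cauchy–Schwarz gives $\mathbb E\|M_E(\tilde\Gamma)\|_1\le2^{-n\delta/4}$. Together with (17) and (19), this yields

$$\mathbb E\|M_E(\Gamma)\|_1\le2^{|E|+1}\sqrt{\varepsilon_n}+2^{-n\delta/4}\to0 .$$

The number of patterns in (18) does not depend on $n$, so $\mathbb EP_{\rm err}\to0$. ∎
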